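# Learning Space Partitions to Boost Weak Optimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta-algorithms such as LaMCTS and LaP³ wrap an inner solver in a learned partition of the search space. It has not been known whether partitioning can make a poor solver good. We prove that it can, and we find the exact threshold. Suppose that on every region of mass $\varepsilon$, a solver that evaluates $k$ of its sampled candidates reaches the top $1/m$ of that region with probability at least $k/m+\gamma$. Using this solver as a black box, we learn partitions that reach the top $\varepsilon$ of the whole space with $O(\log(1/\varepsilon))$ evaluations. Nothing else is assumed about the reward. Both the threshold $k/m$ and the logarithmic rate are optimal.

A gap theorem for every reward class follows. The minimax quantile loss over regions either stays at least $1/(4k)$ for all budgets $k$, within a factor of four of random search, or decays exponentially. For arbitrary sampling distributions, a combinatorial dimension decides which case holds. In particular, for rewards without ties, linearly separable level sets guarantee exponential convergence in a two-dimensional latent space, but not in a three-dimensional one.

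## 1 Introduction

Path planning, compiler tuning and molecular design all lead to maximizing a multimodal reward $f$ over a large space $\Omega$. Candidates are cheap to sample and expensive to evaluate. Random search needs about $1/\varepsilon$ evaluations to reach the best $\varepsilon$ fraction of $\Omega$. A useful $\varepsilon$ is typically exponentially small in the dimension $d$, so one would like a cost of order $\log(1/\varepsilon)$.

LaMCTS [1] and LaP³ [2] approach such problems with a meta-algorithm. They learn a split of $\Omega$ into good and bad parts, run an inner solver in a chosen region, and relearn the split as data arrive. Yang et al. [2] asked when and why this works. They bounded the regret for a fixed collection of regions, and left splitting, relearning and stochastic rewards open. Their bound still requires about $y^{-d}$ evaluations for accuracy $y$.

Faster rates are known given a classifier that removes much of the space and rarely removes the optimum [3, 4]. Such classifiers have been obtained under structural assumptions on $f$, such as a bounded disagreement coefficient for its level sets.

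In this paper, we obtain the classifier from the inner solver itself. We evaluate a batch in which a few slots are left empty. To classify a candidate, we put it in the empty slots and replay the solver. The candidate is called *good* if the solver asks for its value. That request never has to be answered, so one batch of evaluations labels the whole space. By symmetry, a typical candidate is good with probability at most $k/m$. A solver with an advantage must ask for the best candidates more often, and this difference compounds over rounds.

Our main result (Theorem 1) is an analogue, for black-box optimization, of the equivalence between weak and strong learning [5]. It applies to a single unknown function and allows noisy observations. It implies the gap theorem (Corollary 1), and Theorem 2 shows that it is sharp. Theorem 3 identifies the reward classes that have weak solvers under all sampling distributions.

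## 2 Inner Solvers and Learned Partitions

Let $\mu$ be a probability measure on $\Omega$, and assume that all sets and maps are measurable. A *region* is a set $R$ with $\mu(R)>0$, identified with the sampler $\mu_R=\mu(\cdot\mid R)$. For a sampler $\nu$ and $p\in(0,1)$, define
$$Q_\nu(p)=\sup\{y:\nu\{f\ge y\}\ge p\}.$$
Then $\nu\{f>Q_\nu(p)\}\le p\le\nu\{f\ge Q_\nu(p)\}$.

An *evaluation* of $x$ returns an independent observation whose law depends only on $x$. This could be $f(x)$, a batch of noisy rollouts, or either of these together with the visited states. Only evaluations are counted.

An *$(M,k)$-solver* is a randomized algorithm that sees $M$ independent draws from a sampler and adaptively evaluates between one and $k$ of them. Bayesian optimization over a sampled candidate set is an example. We fix a tolerance $\Delta\ge0$, which is zero unless mentioned.

**Definition 1 (weak solver).** Let $m>k$ be an integer and $\gamma>0$. An $(M,k)$-solver is *$(m,\gamma)$-weak on $\nu$* if, with probability at least $k/m+\gamma$, it evaluates a point with $f(x)\ge Q_\nu(1/m)-\Delta$.

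When $\Delta=0$ and the reward distribution is continuous, random search succeeds with probability $1-(1-1/m)^k\ge k/m-(k/m)^2/2$. So for $k\ll m$, the definition asks for only a slight advantage over random search.

Algorithm 1 takes a finite set $\mathcal T$ of samplers, called *cells*. A solver may recognize a promising cell only after seeing several of its points. We therefore partition $r$-tuples, and keep a distribution in
$$\mathcal K=\operatorname{conv}\{\tau^{\otimes r}:\tau\in\mathcal T\}.$$

**Algorithm 1.** *Input:* a solver $A$, cells $\mathcal T$, parameters $m,\gamma,r,T$, and $W_1\in\mathcal K$. For $t=1,\dots,T$:

1. **Sample cells.** Write $W_t=\sum_\tau\Pi_t(\tau)\tau^{\otimes r}$. Draw $\tau_2,\dots,\tau_m$ independently from $\Pi_t$.
2. **Evaluate.** Give each of $M$ slots an independent uniform label in $\{1,\dots,m\}$. Fill each slot of label $c\ge2$ with a draw from $\tau_c$ and evaluate it. Leave the slots of label 1 empty. Draw a random seed for $A$.
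3. **Partition.** For $u\in\Omega^r$, put $u_1,u_2,\dots$ in the empty slots and simulate $A$ using the stored observations. If $A$ asks to evaluate one of these slots, stop and set $\phi_t(u)=1$. Otherwise set $\phi_t(u)=0$. If more than $r$ slots are empty, set $\phi_t\equiv0$.
4. **Reweight.** Let $V_t$ be the distribution proportional to $e^{\gamma\phi_t}W_t$, and set $W_{t+1}=\arg\min_{W\in\mathcal K}\mathrm{KL}(W\|V_t)$.

The algorithm makes at most $MT$ evaluations. When the cells are single points, each $\phi_t$ is an ordinary good/bad split of those points and $W_{t+1}=V_t$. The splits then form a binary tree in which a point's weight grows with the number of good branches on its path.

## 3 A Boosting Theorem for Space Partitioning

### 3.1 Analysis with Learned Partitions

We first analyze an arbitrary set of cells. All proofs are in Appendix A.

**Lemma 1.** *Let $\tau^*\in\mathcal T$ and $y\in\mathbb R$. Suppose that on every sampler*
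$$(\tau^*+\tau_2+\dots+\tau_m)/m,\qquad\tau_2,\dots,\tau_m\in\mathcal T,\tag{1}$$
*$A$ evaluates a point with $f\ge y$ with probability at least $k/m+3\gamma/4$. Suppose also that $\Pr[\mathrm{Bin}(M,1/m)>r]\le\gamma/4$ and*
$$T>\gamma^{-2}\big(8\,\mathrm{KL}((\tau^*)^{\otimes r}\|W_1)+32\ln(1/\delta)\big).$$
*Then Algorithm 1 evaluates a point with $f\ge y$ with probability at least $1-\delta$.*

Our cells will be subsets of a finite pool of unevaluated draws from $\mu$. These subsets have measure zero, so a guarantee on regions does not directly apply to them. The next lemma transfers it to all the required mixtures at once. Below, $\varepsilon,\delta\in(0,1)$ and $C$ is an absolute constant.

**Lemma 2.** *Let $\mu$ be nonatomic, and let $A$ be $(m,\gamma)$-weak on every region of mass $\varepsilon$. Draw a pool of $n\ge C(M/(\varepsilon\delta\gamma))^5$ points from $\mu$. Let $\mathcal T$ consist of the uniform distributions on subsets of $\lceil\varepsilon n\rceil$ pool points, and let $\tau^*$ be the one with the highest rewards. With probability at least $1-\delta$, the first hypothesis of Lemma 1 holds for $y=Q_\mu(\varepsilon)-\Delta$.*

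**Theorem 1 (weak solvers can be boosted).** *Let $f$ be arbitrary and let $A$ be an $(M,k)$-solver. In each case below, Algorithm 1 can be run using only draws from $\mu$ and black-box access to $A$. With probability at least $1-\delta$, it evaluates a point with $f(x)\ge Q_\mu(\varepsilon)-\Delta$.*

*(a) Suppose $\mu$ is nonatomic and $A$ is $(m,\gamma)$-weak on every region of mass $\varepsilon$. With $r=\lceil6M/m+\log_2(4/\gamma)\rceil$, the number of evaluations is*
$$O\!\left(\frac M{\gamma^2}\Big(r\ln\frac1\varepsilon+\ln\frac2\delta\Big)\right).$$

*(b) Suppose $A$ is $(m,\gamma)$-weak on the uniform distribution over every list of $m$ points, with repeats allowed. Then, for any $\mu$, the number of evaluations is $O(M\gamma^{-2}\ln\frac2{\varepsilon\delta})$. No projection is needed, and each round runs $A$ at most $\lceil\varepsilon^{-1}\ln(2/\delta)\rceil$ times.*

### 3.2 Implications of Theorem 1

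**There are no intermediate rates.** Let $\mathcal F$ be any reward class, with exact observations. Let $\mathcal P$ be either all regions of a fixed nonatomic $\mu$, or all distributions on $\Omega$. Write $\hat y$ for the best reward that a solver evaluates, and define the minimax quantile loss
$$\mathcal L(k)=\inf_A\ \sup_{f\in\mathcal F,\ \nu\in\mathcal P}\mathbb E\,\nu\{f>\hat y\}.$$
The infimum is over $(M,k)$-solvers with any finite $M$. Random search gives $\mathcal L(k)\le1/(k+1)$.

**Corollary 1 (gap theorem).** *Either $\mathcal L(k)\ge1/(4k)$ for every $k\ge1$, or there are $c_1,c_2>0$ such that $\mathcal L(k)\le c_1e^{-c_2k}$ for every $k\ge1$.*

For example, a solver with loss $O(k^{-1.01})$ on all regions can always be turned into one that converges exponentially.

**Sample complexity.** If $\Omega$ is $(z,c)$-diluted in the sense of [2], then $\mu\{f>f^*-y\}\ge(y/c)^d$ for $y\le c(1-z)^{1/d}$, where $f^*$ is the maximal reward. Taking $\varepsilon=(y/c)^d$ in Theorem 1 replaces $(c/y)^d$ evaluations by $O(d\ln(c/y))$. The hidden factor depends only on $\delta$ and the parameters of the weak solver.

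**Stochastic rewards.** Algorithm 1 only passes observations to $A$, so Theorem 1 covers noise. The tolerance $\Delta$ is paid once, however many rounds are run. Suppose rollouts take values in $[0,1]$ and have mean $f(x)$. Median elimination [6] then selects a point within $\Delta'$ of the best of the $N$ evaluated points, with probability $1-\delta$, using $O(N\Delta'^{-2}\ln(2/\delta))$ rollouts. The total remains logarithmic in $1/\varepsilon$.

**Solvers that propose new points.** LaP³ starts CMA-ES from points that it has already evaluated. To model this, allow $A$ up to $q$ additional mutation steps. Each evaluates a point determined by the seed, the points evaluated so far and their observations.

Within a round of Algorithm 1, a simulated mutation is determined by the preceding sequence of actions, where an action is a slot number or "mutate". There are at most $(M+2)^{k+q}$ such sequences. We evaluate the resulting points once and reuse the observations for all $u$. The proofs of Lemmas 1 and 2 are unchanged, so $O(\ln(1/\varepsilon))$ evaluations still suffice, with this larger cost per round.

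**Optimality.** In the next theorem, a task *takes $N$ evaluations* if no algorithm with a smaller budget succeeds with probability $1/2$ on every instance. The algorithm may know the class and evaluate any point of $\Omega$.

**Theorem 2.**

*(a) (Threshold.) For all $k<m$ and $\eta>0$ there is an $M$ with the following property. For every $N\ge2$, some class has an $(M,k)$-solver that reaches $Q_\nu(1/m)$ with probability at least $k/m-\eta$ on every $\nu$, while reaching $Q_\mu(1/N)$ takes $N/2$ evaluations. Moreover, some class has $\mathcal L(k)=1/(4k)$ for all $k$.*

*(b) (Rate.) Let $m\ge84$ be a multiple of 28, and let $\varepsilon=2^{-h}\le1/(Cm^2)$. Some class with side observations has a $(4m,m/2)$-solver that is $(m,0.4)$-weak on every sampler, while reaching $Q_\mu(\varepsilon)$ takes at least $m\ln(1/\varepsilon)/C$ evaluations. This matches Theorem 1.*

*(c) (Query model.) Suppose solvers may use unevaluated candidates to choose arbitrary query points. For all $m,N\ge2$, some class has such a solver that reaches $Q_\nu(1/m)$ with probability $0.99$ on every region, using $\lceil\log_2m\rceil+1$ evaluations and an $M$ depending only on $m$. Yet reaching $Q_\mu(1/N)$ takes $N/(2m)$ evaluations.*

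*(d) (Cost of tuples.) Let $M=2am$ for integers $a\ge16$ and $m\ge2$, and let $\varepsilon$ be rational. Under the hypothesis of Theorem 1(a) with $k=1$ and $\gamma=0.4$, any black-box method with success probability $1/2$ needs either $1/(4\varepsilon)$ evaluations or $(2em\varepsilon)^{-a}/4$ runs of $A$.*

### 3.3 Related Work and Limitations

The closest optimization result is that of Hashimoto, Yadlowsky and Duchi [3], who apply multiplicative weights to classifier outputs. They obtain suitable classifiers by assuming finite VC dimension and a bounded disagreement coefficient. We use the same reweighting principle, but derive the classifiers from a solver. Sunkara and Tripathy [7] learn partitions for functions with low-dimensional structure. Malherbe and Vayatis [8] show that ranking-based search converges polynomially for some classes and exponentially for others. Section 4 decides between these rates when guarantees are uniform over samplers.

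The closest results in learning theory are the dichotomies for labeling a pool, given by the star number [9] and the inference dimension [10]. Their upper bounds use a known class to infer labels with certainty, whereas our solver may fail on most runs. The upper bound in Section 4 adapts the symmetrization argument of [10], which is related to Clarkson's sampling method [11]. For binary rewards, our dimension is the star number centered at zero, which is used for active search in [12]. Without uniformity over samplers, no combinatorial dimension characterizes bandit learnability [13].

Projection onto smooth distributions comes from work on hard-core lemmas [14, 15]. Lemma 2 is akin to sampling theorems for dense constraint satisfaction [16], and its proof uses the entropy conditioning method of [17]. To our knowledge, the reduction in Theorem 1 and its sharp threshold are new.

We do not analyze the particular clustering, SVM and UCB rules of LaP³. Theorem 1(a) is efficient only in evaluations: it runs $A$ on $n^r$ tuples per round and solves a large convex program. We have not determined the optimal dependence on $\gamma$ or $M/m$.

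Finally, an advantage on every region is a substantial hypothesis, like the distribution-free hypothesis in classical boosting. It is necessary for exponential convergence uniformly over regions, but not for fast convergence on $\Omega$ alone.

## 4 Which Reward Classes Have Weak Solvers

In this section $\Omega$ is countable, $\mathcal F$ is nonempty, observations are exact, and $\mathcal P$ contains all distributions. This setting suits latent spaces, where an encoder can produce an arbitrary distribution of features.

**Definition 2 (needle dimension).** A *needle* of size $q$ consists of distinct points $x_1,\dots,x_q$, numbers $a_1,\dots,a_q$ and rewards $f_1,\dots,f_q\in\mathcal F$ such that
$$f_j(x_i)=a_i<f_j(x_j)\qquad\text{for all }i\ne j.$$
The *needle dimension* $\sigma(\mathcal F)$ is the supremum of the sizes of needles.

In a needle, any one point can be the best without changing the values of the others.

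**Theorem 3.** *Let $\sigma=\sigma(\mathcal F)$. Then*
$$\mathcal L(k)\ge\frac1{4k}\ \text{ for }k\le\sigma/2,\qquad\qquad\mathcal L(k)\le2^{-\lfloor k/(2\sigma)\rfloor}\ \text{ for all }k.$$
*Hence some solver is weak for all $f\in\mathcal F$ on all samplers if and only if $\sigma<\infty$.*

*If $\mathcal F$ is closed under strictly increasing transformations of the reward, exactly one of the following holds:*

- *$\mathcal L(k)=0$ for all large $k$;*
- *$\mathcal L(k)=e^{-\Theta(k)}$;*
- *$1/(4k)\le\mathcal L(k)\le1/(k+1)$ for all $k$.*

We apply this to linear partitions of a latent space.

**Corollary 2.** *Let $s:\Omega\to\mathbb R^D$ be an encoder.*

*(a) Let $\mathcal F$ consist of the injective rewards whose superlevel sets are all preimages of halfspaces under $s$. If $D=2$, then $\sigma\le3$ for every encoder. If $D=3$, some encoder has $\sigma=\infty$.*

*(b) Suppose the coordinates of $s$ are $B$-bit integers. Let $\mathcal F$ consist of the rewards $g(\langle\theta,s(x)\rangle)$, with $\theta\in\mathbb R^D$ and $g$ strictly increasing. Then $\sigma=O(D(B+\log D))$.*

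By (a), even error-free linear splits at every reward threshold do not guarantee fast convergence. By (b), a common direction for those splits does, at finite precision. Then $O(D(B+\log D)\log(1/\varepsilon))$ evaluations suffice, however multimodal the reward is in the original coordinates.

## 5 Conclusion

A solver's choices of which candidates to evaluate define a partition of the search space. If the solver exceeds the threshold $k/m$ by a fixed margin on every region, relearning these partitions turns its advantage into exponential convergence. Below that threshold, no such reduction is possible. It remains open whether simple split rules, such as the SVMs used in LaP³, can match this guarantee for the solvers used in practice.

## A Proofs

### A.1 Proof of Lemma 1

Write $\langle\phi,W\rangle=\int\phi\,dW$ and $W^*=(\tau^*)^{\otimes r}$. Let $\mathbb E_t$ denote expectation given the earlier rounds. Let $G_t$ be the event that round $t$ evaluates a point with $f\ge y$.

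**Typical tuples.** Draw an additional cell $\tau_1$ from $\Pi_t$ and fill the empty slots with independent draws from it. Let $A$ run to completion, with fresh observations at those slots. If at most $r$ slots were empty, this agrees with step 3 for $u\sim W_t$ until $A$ requests a slot of label 1.

The cells $\tau_1,\dots,\tau_m$ are i.i.d., so permuting the labels preserves the joint law of the labels and the batch. The solver does not see the labels. Each label therefore has the same probability of appearing among the evaluated slots. At most $k$ labels appear, so
$$\mathbb E_t\langle\phi_t,W_t\rangle\le k/m.$$

**Target tuples.** Repeat the experiment with $\tau_1=\tau^*$. Given $\tau_2,\dots,\tau_m$, the batch is i.i.d. from (1). If $A$ evaluates a point with $f\ge y$, then more than $r$ slots were empty, or $\phi_t(u)=1$, or $G_t$ occurred. Hence
$$\mathbb E_t\max\{\langle\phi_t,W^*\rangle,\mathbf 1_{G_t}\}\ge k/m+\gamma/2.$$
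The variables $Z_t=\max\{\langle\phi_t,W^*\rangle,\mathbf 1_{G_t}\}-\langle\phi_t,W_t\rangle$ thus lie in $[-1,1]$ and satisfy $\mathbb E_tZ_t\ge\gamma/2$. The Azuma–Hoeffding inequality gives
$$\Pr\Big[\sum_tZ_t<\gamma T/4\Big]\le e^{-\gamma^2T/32}\le\delta.\tag{2}$$

**The potential.** The minimizer in step 4 exists, because KL divergence is lower semicontinuous in the mixing weights and is finite at $W_t$. We use the projection inequality [18]: if $W^+$ attains a finite minimum of $\mathrm{KL}(\cdot\|V)$ over a convex set, then $\mathrm{KL}(W\|W^+)\le\mathrm{KL}(W\|V)$ for every $W$ in that set. Together with Hoeffding's lemma, it gives
$$\begin{aligned}\mathrm{KL}(W^*\|W_{t+1})&\le\mathrm{KL}(W^*\|W_t)-\gamma\langle\phi_t,W^*\rangle+\ln\langle e^{\gamma\phi_t},W_t\rangle\\&\le\mathrm{KL}(W^*\|W_t)-\gamma\langle\phi_t,W^*-W_t\rangle+\gamma^2/8.\end{aligned}$$
If no $G_t$ occurs, summing over $t$ yields
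$$\sum_tZ_t\le\mathrm{KL}(W^*\|W_1)/\gamma+\gamma T/8<\gamma T/4.$$
By (2), this has probability at most $\delta$. ∎

### A.2 Proof of Lemma 2

Put $U=\{f\ge Q_\mu(\varepsilon)\}$, $p=k/m+\gamma$ and $\eta=\gamma/4$. Then $\mu(U)\ge\varepsilon$. For a batch $x\in\Omega^M$, let $\psi(x)$ be the probability that $A$ evaluates a point with $f\ge Q_\mu(\varepsilon)-\Delta$. Define
$$\Psi(\nu)=\int\psi\,d\nu^{\otimes M},\qquad\mathcal D=\{\nu:\ d\nu/d\mu\le1/\varepsilon,\ \nu(U)\ge1/m\}.$$
The functional $\Psi$ is $M$-Lipschitz in total variation.

**Step 1: $\Psi\ge p$ on $\mathcal D$.** Fix $\nu\in\mathcal D$ and $\xi>0$. Choose a finite partition of $\Omega$ refining $\{U,U^c\}$, and a function $\psi'$ that is constant on products of its parts, with $\|\psi-\psi'\|_{L^1(\mu^{\otimes M})}\le\xi\varepsilon^M$.

Since $\mu$ is nonatomic, there is a set $R$ with $\mu(R\cap P)=\varepsilon\nu(P)$ for every part $P$. It has mass $\varepsilon$, and $\mu_R$ agrees with $\nu$ on the parts. Both product measures have density at most $\varepsilon^{-M}$, so $|\Psi(\nu)-\Psi(\mu_R)|\le2\xi$.

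Since $\mu_R(U)\ge1/m$, we have $Q_{\mu_R}(1/m)\ge Q_\mu(\varepsilon)$, and therefore $\Psi(\mu_R)\ge p$. Now let $\xi\to0$.

**Step 2: an exchangeable sequence.** Let $z_1,\dots,z_n$ be the pool and $\mu_n$ its empirical measure. Let $\mathcal E$ be the event that some mixture (1) has $\Psi<p-\eta$. Suppose for a contradiction that $\Pr[\mathcal E]>\delta$. From now on we condition on $\mathcal E$ unless stated otherwise.

Let $\omega$ be the first violating mixture in a fixed ordering of the index subsets. It gives each pool index weight at most $1/(\varepsilon n)$, so $\omega\le\mu_n/\varepsilon$. Set
$$\Lambda=\ln\frac2{\varepsilon\delta},\qquad J=\lceil4M\Lambda/\eta^2\rceil,\qquad\ell=2JM,\qquad\kappa=\frac{\ell^2}{\varepsilon n}.$$
Draw $\ell$ indices independently with the weights of $\omega$, and let $Y_1,\dots,Y_\ell$ be the corresponding points. Put $X=Y$ if the indices are distinct. Otherwise draw $X$ afresh from $\mu_U^{\otimes\ell}$. Then $X$ is exchangeable and $\Pr[X\ne Y]\le\kappa$.

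For any $H\subseteq\Omega^\ell$, summing over tuples of distinct indices gives
$$\Pr[X\in H]\le\big(\delta^{-1}n^\ell(\varepsilon n)^{-\ell}+\varepsilon^{-\ell}\big)\mu^{\otimes\ell}(H)\le e^{\ell\Lambda}\mu^{\otimes\ell}(H).\tag{3}$$

**Step 3: near independence after conditioning.** Let $\nu_j$ be the conditional law of $X_{j+1}$ given $X_{\le j}$, and let $h_j=\mathbb E\,\mathrm{KL}(\nu_j\|\mu)\ge0$. Exchangeability and convexity show that $h_j$ is nondecreasing. By the chain rule and (3), $\sum_{j<\ell}h_j\le\ell\Lambda$, so $h_{JM}\le2\Lambda$.

We can therefore fix $j\in\{0,M,\dots,(J-1)M\}$ with $h_{j+M}-h_j\le2\Lambda/J$. Given $X_{\le j}$, every later coordinate has law $\nu_j$. Hence
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X_{j+1},\dots,X_{j+M}\mid X_{\le j})\,\big\|\,\nu_j^{\otimes M}\big)=\sum_{a=0}^{M-1}(h_{j+a}-h_j)\le\frac{2M\Lambda}J\le\frac{\eta^2}2.$$
By Pinsker's and Jensen's inequalities, the expected total variation distance is at most $\eta/2$. Also $\mathbb E\psi(Y_{j+1},\dots,Y_{j+M})=\mathbb E\Psi(\omega)\le p-\eta$. It follows that
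$$\mathbb E\Psi(\nu_j)\le p-\eta/2+\kappa.\tag{4}$$

**Step 4: $\nu_j$ is close to $\mathcal D$.** By (3), $\nu_j$ has a jointly measurable density, which we define for every prefix $x\in\Omega^j$. Let $B(x)$ be the set where this density exceeds $1/\varepsilon$. Then $\mu(B(x))\le\varepsilon$. Define the excess and the deficit
$$\alpha=\nu_j(B(X_{\le j}))-\mu(B(X_{\le j}))/\varepsilon,\qquad\beta=(1/m-\nu_j(U))_+.$$
Truncate the density at $1/\varepsilon$ and place the removed mass $\alpha$ on $U$. Then move at most $\beta$ further mass from $U^c$ to $U$. Both moves can respect the density bound, because $\mu(U)/\varepsilon\ge1$. Thus $\nu_j$ is within total variation $\alpha+\beta$ of $\mathcal D$, and Step 1 gives
$$\mathbb E\Psi(\nu_j)\ge p-M\,\mathbb E(\alpha+\beta).\tag{5}$$

To bound the excess, write
$$\mathbb E\alpha=\mathbb E\big[\mathbf 1\{X_{j+1}\in B(X_{\le j})\}-\mu(B(X_{\le j}))/\varepsilon\big].$$
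The integrand lies in $[-1,1]$, so replacing $X$ by $Y$ costs at most $2\kappa$. Since $\omega\le\mu_n/\varepsilon$, we obtain $\mathbb E\alpha\le2\kappa+\mathbb E\Gamma/\varepsilon$, where
$$\Gamma=\max_{i_1,\dots,i_j}\big((\mu_n-\mu)(B(z_{i_1},\dots,z_{i_j}))\big)_+.$$
Before conditioning on $\mathcal E$, each of these $n^j$ sets is independent of all but at most $j$ pool points. Hoeffding's lemma and the sub-Gaussian maximal inequality bound the unconditional mean of $\Gamma$ by $\ell/n+\sqrt{\ell\ln n/n}\le2\sqrt{\ell\ln n/n}$. Conditioning increases the mean by a factor of at most $1/\delta$.

For the deficit, write $\mathbb E\beta=\mathbb E[\mathbf 1\{\beta>0\}(1/m-\mathbf 1\{X_{j+1}\in U\})]$, where $\beta$ is a function of $X_{\le j}$. Replacing $X$ by $Y$ gives
$$\mathbb E\beta\le2\kappa+\mathbb E(1/m-\omega(U))_+.$$
Let $N_U$ be the number of pool points in $U$ and $b=\lceil\varepsilon n\rceil$. Then $\omega(U)\ge\tau^*(U)/m=\min\{1,N_U/b\}/m$. Unconditionally, $N_U$ dominates $\mathrm{Bin}(n,\varepsilon)$, so $(b-N_U)_+/b$ has mean at most $2/\sqrt{\varepsilon n}$. Hence $\mathbb E\beta\le2\kappa+2/(\delta\sqrt{\varepsilon n})$.

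Combining these bounds with (4) and (5),
$$\frac\eta2\le(4M+1)\frac{\ell^2}{\varepsilon n}+\frac{2M}\delta\left(\frac1\varepsilon\sqrt{\frac{\ell\ln n}n}+\frac1{\sqrt{\varepsilon n}}\right).$$
Put $K=M/(\varepsilon\delta\eta)$. Then $\ell=O(K^2)$, and the right side is $\eta\cdot O\big(K^5/n+K^2\sqrt{\ln n/n}\big)$. This is less than $\eta/2$ when $C$ is large enough, a contradiction. ∎

### A.3 Proof of Theorem 1

(a) Take the cells of Lemma 2 with confidence parameter $\delta/2$, and let $W_1$ minimize $\mathrm{KL}(\cdot\|\mu_n^{\otimes r})$ over $\mathcal K$. Since $\tau^*\le\mu_n/\varepsilon$, the projection inequality gives
$$\mathrm{KL}((\tau^*)^{\otimes r}\|W_1)\le r\ln(1/\varepsilon).$$
Since $r\ge6M/m$, Chernoff's bound gives $\Pr[\mathrm{Bin}(M,1/m)\ge r]\le2^{-r}\le\gamma/4$. Apply Lemma 1 with confidence parameter $\delta/2$.

(b) Draw $n=\lceil\varepsilon^{-1}\ln(2/\delta)\rceil$ points and take their point masses as cells. With probability at least $1-\delta/2$, one of them has reward at least $Q_\mu(\varepsilon)$. Let $\tau^*$ be its point mass.

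Every mixture $\nu$ of the form (1) then has $Q_\nu(1/m)\ge Q_\mu(\varepsilon)$, and $A$ is weak on it. Apply Lemma 1 with $r=M$ and uniform $\Pi_1$, for which the KL term is at most $\ln n$. Only constant tuples have positive weight, so $V_t\in\mathcal K$ and step 3 needs at most $n$ runs of $A$. ∎

### A.4 Proof of Corollary 1

Suppose an $(M,k)$-solver has worst-case loss $\rho<1/(4k)$, and put $m=2k$. If $\hat y<Q_\nu(1/m)$, then $\nu\{f>\hat y\}\ge1/m$. By Markov's inequality, this has probability at most $2k\rho$. So the solver is $(2k,\gamma)$-weak with $\gamma=1/2-2k\rho>0$, for all $f\in\mathcal F$ and $\nu\in\mathcal P$.

Apply Theorem 1 with $\nu$ in place of $\mu$ and with $\delta=\varepsilon$. For the family of regions, use part (a), since a region of a region is a region. For the family of all distributions, use part (b). The resulting algorithm is itself a solver, and it does not depend on $f$ or $\nu$. It has loss at most $2\varepsilon$ and budget $O(\ln(2/\varepsilon))$. ∎

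### A.5 Proof of Theorem 2

**(a)** Let $\mu$ be uniform on $[0,1)$. Split $[0,1)$ into $N$ equal intervals $I_j$, and let $f_j=\mathbf 1_{I_j}$. Call an interval *heavy* if it contains more than $M/(m+1)$ points of the batch. At most $m$ intervals are heavy.

The solver chooses $k$ heavy intervals uniformly, or all of them if there are fewer, and evaluates one point in each. If there are none, it evaluates any point. When $\nu(I_j)<1/m$, we have $Q_\nu(1/m)=0$ and every point succeeds. Otherwise $I_j$ is heavy with probability at least $1-\eta$ once $M$ is large in terms of $m$ and $\eta$, by Hoeffding's inequality. The success probability is then at least $k/m-\eta$.

Against a uniformly random $j$, every answer is zero until $I_j$ is hit. So $q$ evaluations succeed with probability at most $q/N$.

For the second claim, use the intervals $I_j=[2^{-j},2^{1-j})$, $j\ge1$. Some region gives equal mass to $2k$ of them. On that region, a solver misses a uniformly chosen one with probability at least $1/2$. Hence $\mathcal L(k)\ge1/(4k)$.

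Conversely, let $\hat p_j$ be the batch frequency of $I_j$ and put $\pi_j=(1-1/(4k\hat p_j))_+$, with $\pi_j=0$ if $\hat p_j=0$. Since $\pi_j\le\min\{1,k\hat p_j\}$, we can select at most $k$ intervals with inclusion probabilities $\pi_j$. Evaluate one point in each, or any point if none is selected. The loss on $f_j$ is at most
$$\nu(I_j)\,\mathbb E(1-\pi_j)\le\mathbb E[\hat p_j(1-\pi_j)]+M^{-1/2}\le\frac1{4k}+M^{-1/2}.$$
Let $M\to\infty$.

**(b)** Write $m=28(t+1)$. Let $\mu$ be uniform on the leaves of a complete binary tree of depth $h$. An unused uniform coordinate can be added to make $\mu$ nonatomic. The reward is the indicator of a hidden leaf $\theta$.

The side observations use secret sharing [19]. Identify the leaves with distinct nonzero elements of a finite field. Each node $v$ has a polynomial $P_v$ of degree at most $t$, with $P_v(0)=\mathbf 1\{\theta\text{ is below }v\}$. Evaluating $x$ also reveals the *share* $P_v(x)$ for every ancestor $v$ of $x$.

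*The weak solver.* Start with the set $S$ of distinct leaves in a batch of size $4m$. While $|S|>m/4$, choose a node $v$ with between one third and two thirds of $S$ below it. Such a node is found by repeatedly descending to the heavier child. Evaluate $t+1$ of these leaves and recover $P_v(0)$. Keep the part of $S$, below $v$ or outside it, that could contain $\theta$.

Since $16(2/3)^7<1$, at most seven such steps are needed. Then evaluate the remaining leaves. The total cost is at most $7(t+1)+m/4=m/2$. If $\nu(\theta)\ge1/m$, the batch contains $\theta$ with probability at least $1-e^{-4}>0.9$. Otherwise every point succeeds.

*The lower bound.* Choose $\theta$ and the free coefficients uniformly. Equivalently, the first $t$ distinct shares requested at each node are uniform field elements independent of $\theta$, and later shares follow by interpolation. Fix these elements and the algorithm's seed. Report reward zero on every query, which changes nothing until $\theta$ is evaluated.

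Let $v_j$ be the ancestor of $\theta$ at depth $j$. Let $S_j$ be the first $t$ distinct leaves evaluated below $v_j$, or all of them if there are fewer. Until $S_j$ has size $t$, the answers depend on $\theta$ only through $v_j$. So $S_j$ is a function of $v_j$.

Put $j_0=\lfloor h/2\rfloor$. Then $\Pr[\theta\in S_{j_0}]\le t2^{-h/2}\le1/8$. If $\theta$ is evaluated but is not in $S_{j_0}$, then $|S_j|=t$ for all $j\le j_0$.

Given $v_j$, with probability at least $1/2$, at least half of $S_j$ lies below the sibling of $v_{j+1}$. Except with probability $e^{-j_0/8}\le1/8$, this happens for at least $j_0/4$ indices $j<j_0$. The sibling subtrees are disjoint. So an algorithm with fewer than $tj_0/8$ evaluations finds $\theta$ with probability at most $1/4$.

**(c)** Take the $N$ intervals from (a). For each $G\subseteq\{1,\dots,N\}$ with $|G|\le m$, add a point $x_G$ of mass zero. Set $f_j(x_G)=-1$ if $j\in G$, and $f_j(x_G)=-2$ otherwise.

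The solver uses these points to run a binary search among the heavy intervals, and evaluates a point of the interval that remains. As in (a), it succeeds with probability $0.99$ when $M$ is large in terms of $m$.

For the lower bound, run an algorithm with the answer $0$ on every interval and $-2$ at every $x_G$. Its $q$ queries involve at most $qm$ indices, and it fails on $f_j$ for every other $j$.

**(d)** Choose $N\ge100M^2/\varepsilon$ with $\varepsilon N$ an integer. Let $U$ be the union of a uniformly random set of $\varepsilon N$ of the $N$ equal intervals, and let $f=\mathbf 1_U$. The solver $A_U$ evaluates a point of $U$ if its batch meets at least $a$ intervals of $U$. Otherwise it evaluates its first input.

Consider a region $\nu$ of mass $\varepsilon$. If $\nu(U)<1/m$, every point succeeds. Otherwise the batch has at least $a$ points in $U$ except with probability $e^{-a/4}$, and it repeats an interval with probability at most $0.01$. So $A_U$ is $(m,0.4)$-weak.

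Now run a black-box method with all rewards zero and with a solver that always selects its first input. Its queries in this run are independent of $U$. An evaluation hits $U$ with probability $\varepsilon$. A batch meets $a$ intervals of $U$ with probability at most $\binom Ma\varepsilon^a\le(2em\varepsilon)^a$. If neither event ever occurs, the real run is identical and fails. A union bound completes the proof. ∎

### A.6 Proof of Theorem 3

**Lower bound.** Let $\nu$ be uniform on a needle of size $2k$. Run a solver with the answers $a_i$. It leaves at least $k$ of the points unevaluated. For each such $x_j$, the run on $f_j$ is identical and has loss at least $1/(2k)$. Averaging over $j$ gives $1/(4k)$.

**Upper bound.** Keep a set $V$ of live batch indices, initially all $M$. If $|V|\le2\sigma$, evaluate all of them and set $V=\emptyset$. Otherwise evaluate a uniformly random subset $S$ of size $2\sigma$. Keep $i\in V\setminus S$ exactly when some $g\in\mathcal F$ agrees with $f$ on $S$ and has $g(x_i)>\max_Sf$. Taking $g=f$ shows that no discarded point beats the best evaluated point.

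In any set of $2\sigma+1$ indices, those that would be kept after evaluating all the others form a needle. There are therefore at most $\sigma$ of them. By symmetry, each round multiplies the expected size of $V$ by at most $\sigma/(2\sigma+1)<1/2$.

After $\lfloor k/(2\sigma)\rfloor$ rounds, the expected batch frequency of $\{f>\hat y\}$ is at most $2^{-\lfloor k/(2\sigma)\rfloor}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, its expected true mass differs by $O(M^{-1/2})$, uniformly in $f$ and $\nu$. Let $M\to\infty$.

If $\sigma<\infty$, this bound is below $1/(4k)$ for large $k$, so Appendix A.4 gives a weak solver. If $\sigma=\infty$, a weak solver together with Theorem 1(b) would contradict the lower bound.

**The three cases.** Call a finite set *contested* if each of its points is the unique maximizer on that set of some $f\in\mathcal F$.

Suppose first that contested sets have size at most $q$. Given a batch, choose an inclusion-minimal subset that contains a batch maximizer of every $f\in\mathcal F$. By minimality it is contested. Evaluating it gives loss at most $1/(M+1)$, so $\mathcal L(k)=0$ for $k\ge q$.

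Otherwise contested sets are arbitrarily large, and it remains to show $\mathcal L(k)\ge2^{-k-2}$. Put $n=2^{k+1}$. By Ramsey's theorem for triples, there is a contested set $x_0,\dots,x_{n+1}$, with witnesses $f_j$, on which each of the following signs is constant:
$$\begin{aligned}\alpha&=\operatorname{sgn}(f_j(x_{i'})-f_j(x_i))&&(i<i'<j),\\\beta&=\operatorname{sgn}(f_j(x_i)-f_j(x_{i'}))&&(i<j<i'),\\\alpha'&=\operatorname{sgn}(f_j(x_{i'})-f_j(x_i))&&(j<i<i').\end{aligned}$$
Restrict to the indices $1,\dots,n$. If $\beta\ne0$, put $a_i=\alpha i+3\beta n$ and $b_i=\alpha'i$. If $\beta=0$, comparison with $x_0$ and $x_{n+1}$ shows that all non-maximal values of $f_j$ are equal, and we put $a_i=b_i=0$.

After a strictly increasing transformation of each $f_j$, we have $f_j(x_i)=a_i$ for $i<j$, $f_j(x_i)=b_i$ for $i>j$, and $f_j(x_j)=5n$.

Let $\nu$ be uniform on these $n$ points, and fix the batch and the seed. Each unsuccessful evaluation has at most two possible answers. So $k$ evaluations find $x_j$ for fewer than $2^k=n/2$ indices $j$. The average loss is at least $1/(2n)=2^{-k-2}$. ∎

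### A.7 Proof of Corollary 2

(a) Let $D=2$ and suppose there is a needle of size four. The $a_i$ are distinct by injectivity, and we may assume $a_1$ is the largest. Each $s(x_j)$ is separated from the other three by a halfplane, so the four latent points form a convex quadrilateral.

For each $j\ge2$, the set $\{f_j\ge a_1\}$ separates $\{s(x_1),s(x_j)\}$ from the other two points. This is impossible for the vertex opposite $s(x_1)$, because the diagonals cross.

For $D=3$, take $\Omega=\{1,2,\dots\}$ and $s(x)=(x,x^2,x^3)$. Let $f_j(j)=2$ and $f_j(x)=1/x$ for $x\ne j$. These rewards give needles of every size. Each nontrivial superlevel set is either an initial segment, which a linear function of $x$ cuts off, or $\{1,\dots,i\}\cup\{j\}$ with $0\le i<j$. The latter set is defined by
$$(x-i-\tfrac12)(x-j+\tfrac12)(x-j-\tfrac12)\le0,$$
which is a linear inequality in $s(x)$.

(b) We adapt the pigeonhole argument of [10]. Order a needle of size $2q$ so that $a_1\ge\dots\ge a_{2q}$, and put $v_l=s(x_{2l-1})-s(x_{2l})$. If $2^q>(q2^{B+1}+1)^D$, two subset sums of the $v_l$ coincide. Hence, for some $i$,
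$$s(x_{2i})=s(x_{2i-1})+\sum_{l<i}c_lv_l,\qquad c_l\in\{-1,0,1\}.$$
Let $\theta$ be the parameter of $f_{2i}$, and put $u_l=\langle\theta,s(x_l)\rangle$. Then $u_1\ge\dots\ge u_{2i-1}$, so
$$u_{2i}\le u_{2i-1}+\sum_{l<i}(u_{2l-1}-u_{2l})\le u_1.$$
This contradicts $f_{2i}(x_{2i})>f_{2i}(x_1)$. Therefore $q=O(D(B+\log D))$. ∎
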